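\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Ind}[1]{\mathbf{1}_{[#1]}}
\newcommand{\bal}{\mathsf{bal}}
\newcommand{\off}{\mathsf{off}}
\newcommand{\win}{\mathsf{win}}
\newcommand{\lose}{\mathsf{lose}}
\newcommand{\Bag}{\mathrm{Bag}}
\newcommand{\gap}{\mathrm{gap}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Exponential Lower Bounds for Episodic Reinforcement Learning in Metric Spaces with Unknown Baselines or Pooled Rewards}
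\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the optimal $Q$-function is Lipschitz on a metric space of fixed dimension, $Q$-learning achieves regret sublinear in the number of episodes and polynomial in the horizon $H$. We show that no algorithm retains such a guarantee under either of two natural relaxations. The first adds to $Q^\star$ an arbitrary function of the state, which changes no optimal decision. The second keeps $Q^\star$ Lipschitz and reports rewards only as sums over windows of steps. In both cases, with Lipschitz constant one and covering dimension two, every algorithm loses a constant per episode for $\exp(\Omega(H^{1/3}))$ episodes. Discretization error is not the cause: a lower bound exponential in a power of $\min\{N,H\}$ holds when $Q^\star$ depends only on one of $N$ known labels. For windows of length $w$ in dimension $d\ge2$, we prove that $\exp(\Omega(w^{1-1/d}))$ episodes are necessary, and give an algorithm whose cost in $w$ is $|\A|^{O(w)}$.
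\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Reinforcement learning (RL) in a large state-action space is feasible only if experience at one point is informative about others. A metric is the simplest way to express this. Sinclair, Banerjee and Yu~\cite{sby} assume that the optimal $Q$-function is Lipschitz with respect to a known metric on state-action pairs, and leave the dynamics unrestricted. They give a regret bound of $\tilde O(H^{5/2}K^{(d+1)/(d+2)})$ over $K$ episodes in covering dimension $d$. The exponent of $K$ is already optimal for bandits~\cite{slivkins}. It is therefore natural to look for improvements in the hypotheses, and they propose weaker Lipschitz conditions as a direction for further work.

Two of the hypotheses look wasteful. First, a decision depends only on differences $Q_h^\star(x,a)-Q_h^\star(x,a')$, yet the assumption also constrains the level of $Q_h^\star(x,\cdot)$. Merely changing when rewards are paid can make this level arbitrarily rough without affecting the regret of any policy. In contextual bandits, an unknown baseline of this kind can be removed by randomizing the action~\cite{greenewald,kws}. Second, $Q$-learning reads every reward, whereas a controller often receives only a periodic or final total. In tabular and linear MDPs, this costs only polynomial factors~\cite{efroni,cassel}.

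We therefore ask:
\begin{center}
\textit{Does efficient learning in metric spaces survive an unknown baseline, or the pooling of rewards?}
\end{center}

\subsection{Our Contributions}

We show that it survives neither, and we determine roughly how much of each relaxation can be tolerated. Let $w$ be the number of steps over which rewards are pooled, or the period with which the baseline returns to zero.

For every integer $d\ge2$, we construct MDPs with Lipschitz constant one and covering dimension at most $d$ on which every algorithm has
\[
\E R(K)\ge K/8\qquad\text{for all }K\le\exp\big(w^{1-1/d}/20\big)
\]
(Theorem~\ref{thm:cube}). The rewards are deterministic, the initial state is fixed, and a horizon of $w^{2-1/d}$ suffices. This rules out every bound of the form $\mathrm{poly}(H)K^{1-\eta}$ with $\eta>0$, for trajectory feedback and for unrestricted baselines.

We then remove discretization error altogether. Even if $Q^\star$ depends only on a known label in $\{1,\dots,N\}$, regret remains linear for $\exp(\Omega(\min\{N,H\}^{1/11}))$ episodes (Theorem~\ref{thm:labels}). It follows that efficient learning also fails in dimension one. Without either relaxation, this model is solved by $Q$-learning with regret $\tilde O(\sqrt{H^5NK})$~\cite{dong,songsun}.

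Finally, we give an algorithm that handles both relaxations at a cost of $|\A|^{O(w)}$ (Theorem~\ref{thm:upper}). Our hard instances have $|\A|\le w$, so the price of windows of length $w$ lies between $\exp(\Omega(w^{1-1/d}))$ and $\exp(O(w\log w))$.

The lower bounds use a general metric on $\S\times\A$, as in the main theorem of~\cite{sby}. They do not cover the special case of a product metric with all actions always available (see Section~\ref{sec:discussion}).

\subsection{Related Work}

\textbf{Metric spaces and aggregation.} Song and Sun~\cite{songsun} analyze $Q$-learning on a fixed net, and Dong, Van Roy and Zhou~\cite{dong} on an aggregation of state-action pairs. Instance-dependent refinements of~\cite{sby} appear in~\cite{cao,sby2}. Exponential lower bounds are known when only the dynamics and rewards are Lipschitz, so that the Lipschitz constant of $Q^\star$ grows exponentially~\cite{maran}. They are also known when the map into the metric space is unknown~\cite{rich}. In our instances the constant is one and the metric is known.

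\smallskip
\textbf{Trajectory feedback.} Besides the tabular and linear results~\cite{efroni,cassel}, Jia, Rakhlin and Xie~\cite{jia} show that total rewards are nearly as informative as individual rewards under coverage conditions; see also~\cite{ren}. The closest earlier result is due to Chen, Jia, Rakhlin and Xie~\cite{chen}. They separate the two kinds of feedback exponentially, using a specially designed high-dimensional function class. To our knowledge, no superpolynomial separation was known for Lipschitz functions in fixed dimension or for a finite aggregation.

\smallskip
\textbf{Linear realizability.} Weisz, Amortila and Szepesv\'ari~\cite{weisz} and Wang, Wang and Kakade~\cite{wwk} prove exponential lower bounds when $Q^\star$ is linear. We take from them the idea of a signal that decays geometrically unless the learner hits a rare exceptional transition. Their instances cannot be reused here, because aggregations are learnable from individual rewards. Our mechanism instead makes rewards cancel across steps.

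We also use potential-based shaping~\cite{ng} and the spreading of a vector by an orthogonal transform, as in Kashin representations~\cite{lv}. Our upper bound combines ideas from delayed $Q$-learning~\cite{strehl} and V-learning~\cite{vlearn}.

\subsection{Outline of the paper}

Section~\ref{sec:prelim} defines the two problems, and Section~\ref{sec:construction} builds the hard MDPs. The results are stated in Section~\ref{sec:results} and explained in Section~\ref{sec:sketch}. Section~\ref{sec:discussion} discusses their scope. Complete proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

An MDP has states $\S$, actions $\A$, horizon $H$, transition kernels $\mathbb P_h$, and deterministic rewards $r_h(x,a)\in[0,1]$. An algorithm may be randomized and may use its entire history. It knows $\S$, $\A$ and the metric, and it observes every state it visits. We write $[n]=\{1,\dots,n\}$.

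\subsection{Bellman Equations}

The optimal values satisfy $V^\star_{H+1}=0$ and
\[
Q_h^\star(x,a)=r_h(x,a)+\E[V_{h+1}^\star(x')\mid x,a],\qquad V_h^\star(x)=\max_aQ_h^\star(x,a).
\]
Let $\gap_h(x,a)=V_h^\star(x)-Q_h^\star(x,a)\ge0$. By telescoping, the expected regret over $K$ episodes is
\begin{equation}\label{eq:regret}
\E R(K)=\E\sum_{k=1}^K\Big(V_1^\star(x_1^k)-\sum_{h=1}^Hr_h(x_h^k,a_h^k)\Big)=\E\sum_{k=1}^K\sum_{h=1}^H\gap_h(x_h^k,a_h^k).
\end{equation}

\subsection{Assumptions}

Let $\D$ be a metric on $\S\times\A$. It has \emph{covering dimension} at most $d$ with parameter $c$ if, for every positive $r$ up to its diameter, $\S\times\A$ can be covered by at most $cr^{-d}$ sets of diameter less than $r$. The first assumption is that of~\cite{sby}.

\begin{assumption}\label{as:lip}
Each $Q_h^\star$ is $L$-Lipschitz with respect to $\D$.
\end{assumption}

\begin{assumption}[Baseline with period $w$]\label{as:base}
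For each $h$ we have $Q_h^\star(x,a)=\Phi_h(x)+F_h(x,a)$, where $F_h$ is $L$-Lipschitz. The unknown function $\Phi_h$ vanishes for $h=1,w+1,2w+1,\dots$ and is otherwise arbitrary.
\end{assumption}

Divide each episode into consecutive \emph{windows} of $w\le H$ steps, the last possibly shorter. Under \emph{pooled feedback}, the algorithm receives only the sum of the rewards in each window, when the window ends. We study two problems.
\begin{itemize}
\item $\mathsf{Pooled}(w)$: Assumption~\ref{as:lip} holds, and feedback is pooled.
\item $\mathsf{Baseline}(w)$: Assumption~\ref{as:base} holds, and every reward is observed.
\end{itemize}
For $w=1$, both are the problem of~\cite{sby}. The problem $\mathsf{Pooled}(H)$ is learning from trajectory feedback. A lower bound for any $w$ is also a lower bound for $w=H$.

\section{Construction}\label{sec:construction}

The hard MDPs are built from the following combinatorial object.

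\begin{definition}\label{def:scheme}
A \emph{scheme} has a known part, consisting of:
\begin{itemize}
\item positive integers $A,T,\Lambda$ and $w\ge2$, and constants $s_1,\dots,s_T\in[0,\frac12]$ with $s_1=\frac12$;
\item finite sets of \emph{cells} $\C_0=\{c_0\},\C_1,\dots,\C_T$;
\item for each $t\in[T]$ and $c\in\C_{t-1}$, a multiset $\Bag_t(c)$ of $w-1+\Lambda$ elements of $\C_t$, called \emph{tokens};
\item a rule that selects an ordered list of $A$ tokens, the \emph{offer}, from any bag from which at most $w-2$ tokens have been removed.
\end{itemize}
Its hidden part is a random collection $g$ of \emph{costs} $g^t\in[0,\infty)^{\C_t}$, $t\in[T]$. The \emph{balances} are $b^0=0$ and $b^t=\Lambda g^t$. An offer is \emph{blocked} if all its tokens have positive cost. The scheme is \emph{$(\xi,\epsilon)$-hiding} if:
\begin{enumerate}
\item[(S1)] $\sum_{j\in\Bag_t(c)}g^t_j=s_t+b^{t-1}_c$ always holds, for all $t$ and $c$;
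\item[(S2)] each fixed offer that the rule can produce is blocked with probability at most $\xi$;
\item[(S3)] all balances are at most $\frac14$, and all entries of $b^T$ are at most $\epsilon$.
\end{enumerate}
\end{definition}

Fix a scheme, a realization of $g$, and $H\ge Tw+2$. The action set is $\A=[A]$.

\medskip\noindent\textbf{States.} There are four kinds.
\begin{itemize}
\item A balance state $\bal(t,c)$, with $0\le t\le T$ and $c\in\C_t$, belongs to step $tw+1$. The initial state is $\bal(0,c_0)$.
\item An offer state $\off(t,c,a_1,\dots,a_j)$, with $t\in[T]$, $c\in\C_{t-1}$ and $0\le j\le w-2$, belongs to step $(t-1)w+2+j$. Starting from $\Bag_t(c)$, each action $a_i$ removes the $a_i$-th token of the current offer. Thus the state determines the remaining bag and its offer.
\item The states $\win$ and $\lose$ belong to step $Tw+2$.
\item The idle state $\bot$ belongs to every step.
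\end{itemize}

\noindent\textbf{Transitions.} At the step to which it belongs, a state moves as follows.
\begin{itemize}
\item For $t\in[T]$, the state $\bal(t-1,c)$ moves to $\off(t,c)$. An offer state with $j<w-2$ appends the chosen action. In both cases, if the new offer would be blocked, the process is \emph{diverted} to $\bot$ instead.
\item A \emph{final} offer state, with $j=w-2$, removes the chosen token, which leaves $\Lambda$ tokens. It moves to $\bal(t,c')$, where $c'$ is a uniformly random one of these.
\item The state $\bal(T,c)$ moves to $\win$ with probability $\frac12+2b^T_c$, and otherwise to $\lose$.
\end{itemize}
All other transitions lead to $\bot$, including those from a state at a step to which it does not belong.

\medskip\noindent\textbf{Labels.} Let $X$ be a set of labels with a distinguished element $o$. Fix injections $\iota_t:\C_t\to X\setminus\{o\}$, whose ranges may overlap. Define $\phi:\S\times\A\to X$ as follows. At $\bal(t,c)$, every action has label $\iota_t(c)$. At an offer state in window $t$, action $a$ has label $\iota_t(j)$, where $j$ is the $a$-th offered token. At $\win$, $\lose$ and $\bot$, every action has label $o_+$, $o_-$ and $o$ respectively, these three being distinct. Neither $\S$ nor $\phi$ depends on $g$.

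\medskip\noindent\textbf{Rewards.} Choose functions $f_h:X\to[-\frac14,\frac14]$ with $f_h(o)=0$ and
\begin{equation}\label{eq:f}
f_{tw+1}(\iota_t(c))=b^t_c,\qquad f_h(\iota_t(c))=-g^t_c\ \text{ for }(t-1)w+2\le h\le tw,\qquad f_{Tw+2}(o_\pm)=\pm\tfrac14.
\end{equation}
Their other values are arbitrary. Let $v_h(x)=\max_af_h(\phi(x,a))$ and $v_{H+1}=0$. The MDP $M_g$ has rewards
\[
r_h(x,a)=\tfrac12+f_h(\phi(x,a))-\E[v_{h+1}(x')\mid x,a].
\]
If $x=\off(t,c,\dots)$ belongs to step $h$, let $\Phi_h(x)$ be $b^{t-1}_c$ minus the total cost of the tokens already removed from the bag. Otherwise let $\Phi_h(x)=0$. The MDP $M'_g$ has the same transitions and the rewards
\[
r'_h(x,a)=r_h(x,a)+\Phi_h(x)-\E[\Phi_{h+1}(x')\mid x,a].
\]
We use $M_g$ for $\mathsf{Pooled}(w)$ and $M'_g$ for $\mathsf{Baseline}(w)$.

\section{Performance Limits}\label{sec:results}

\subsection{Lower Bounds in Fixed Dimension}

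\begin{theorem}\label{thm:cube}
For every integer $d\ge2$ there is $w_0$ such that the following holds for $w\ge w_0$ and $H\ge w^{2-1/d}$. There are finite sets $\S,\A$ with $|\A|\le w$, an initial state, and a metric on $\S\times\A$ of diameter at most $2$ and covering dimension at most $d$ with parameter $4^d$, with this property. For each of $\mathsf{Pooled}(w)$ and $\mathsf{Baseline}(w)$, every algorithm, and every
\[
K\le\exp\big(w^{1-1/d}/20\big),
\]
some instance with $L=1$ has $\E R(K)\ge K/8$.

In these instances, $\gap_h$ is also $1$-Lipschitz on the pairs reachable at step $h$.
\end{theorem}

Taking $w=\lfloor H^{d/(2d-1)}\rfloor$ gives linear regret for $\exp(\Omega(H^{(d-1)/(2d-1)}))$ episodes. For $d=2$, a horizon of $O(\log^3K)$ thus suffices to force regret $K/8$. By the last sentence of the theorem, a Lipschitz advantage function on the reachable pairs is not enough for efficient learning either.

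\subsection{Lower Bounds without Discretization Error}

\begin{theorem}\label{thm:labels}
Let $m=\lfloor\min\{N,H\}^{1/11}/3\rfloor$ be at least a sufficiently large absolute constant. There are finite sets $\S,\A$ with $|\A|=2m^2$, an initial state, and a known map $\phi:\S\times\A\to[N]$ such that the following hold for all $K\le2^m$.
\begin{enumerate}
\item Every algorithm with trajectory feedback has $\E R(K)\ge K/8$ on some MDP in which each $Q_h^\star(x,a)$ is a function of $\phi(x,a)$.
\item Every algorithm that observes all rewards has $\E R(K)\ge K/8$ on some MDP in which each $Q_h^\star(x,a)$ is a function of $\phi(x,a)$ plus a function of $x$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:any}
Suppose a metric space $X$ contains $N$ points at pairwise distance at least $\lambda$, where $\lambda\in(0,1]$. Then Theorem~\ref{thm:labels} holds with $\phi$ taking values in $X$, with $1$-Lipschitz functions of $\phi$, and with the lower bound $\lambda K/8$. In particular, for $X=[0,1]$ the regret is at least $K/(8H)$ for $\exp(\Omega(H^{1/11}))$ episodes.
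\end{corollary}

\subsection{Regret Guarantees for Short Windows}

\begin{theorem}\label{thm:upper}
Suppose that $|\A|=A$, that Assumption~\ref{as:base} holds, and that feedback is pooled. Given a measurable partition of $\S\times\A$ into $N$ sets of diameter at most $r$, there is an algorithm that achieves, for arbitrary initial states,
\[
\E R(K)=O\Big(H^2\log(2NHK)\,\big(wA^wN^2K^2\big)^{1/3}+HLrK\Big).
\]
\end{theorem}

In covering dimension $d$, the choice $r=K^{-1/(2d+3)}$ gives regret $\tilde O\big(\mathrm{poly}(H,L)A^{w/3}K^{1-1/(2d+3)}\big)$. We have not optimized the exponent of $K$. The purpose of the theorem is to show that the exponential cost is governed by $w$.

\section{Proof Sketch}\label{sec:sketch}

Both lower bounds follow from one statement about schemes.

\begin{proposition}\label{prop:main}
For any $(\xi,\epsilon)$-hiding scheme, $M_g$ and $M'_g$ have rewards in $[0,1]$. Their optimal $Q$-functions are, respectively,
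\[
\tfrac{H-h+1}2+f_h(\phi(x,a))\qquad\text{and}\qquad\tfrac{H-h+1}2+f_h(\phi(x,a))+\Phi_h(x).
\]
Run any algorithm on $M_g$ with pooled feedback, or on $M'_g$ with all rewards observed. Averaged over $g$,
\[
\E R(K)\ge\frac K4\big(1-K(Tw\xi+2\epsilon)\big).
\]
\end{proposition}

In each window, the agent receives a balance and then pays for the tokens it removes. An agent who knows $g$ removes only free tokens. In the first window it is then diverted before paying anything. An uninformed agent almost never finds a blocked offer, so it must remove all but $\Lambda$ tokens.

Its only remaining influence is over which $\Lambda$ tokens are left, and their total cost would reveal information about $g$. That cost is therefore charged too, and refunded in expectation as the next balance. By (S1), the rewards in every window now sum to a known constant. The next bag conceals the refund in the same way. If the balances shrink geometrically, then after $T$ windows the last one can be hidden in the bias of a coin.

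It remains to construct schemes. The first gives each cell its own bag of $2\ell$ new cells, of which a hidden half share the balance equally. In each window the number of cells grows by a factor $2\ell$, while the balances are multiplied by $\Lambda/\ell$. These values fit on a Lipschitz function on $[0,1]^d$ as soon as $\Lambda/\ell\le(2\ell)^{-1/d}$. This permits offers of size about $\ell^{1-1/d}$ and gives Theorem~\ref{thm:cube}.

For Theorem~\ref{thm:labels}, the number of cells must hardly grow, so different bags must share cells. We encode many balances together by a Hadamard transform of order $\ell$, which divides their Euclidean norm by $\sqrt\ell$. We then need to make the costs nonnegative, with zeros at unpredictable places. To do this, we store the data in the double differences of $m\times m$ arrays, which are unchanged by adding constants to rows or columns. A column shift puts the minimum of every row in a hidden column, and row shifts make these minima zero. Each window multiplies the number of cells by only about $(m/(m-1))^2$, so $m$ windows are affordable.

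\section{Discussion and Extensions}\label{sec:discussion}

The instances $M_g$ satisfy the hypotheses of~\cite{sby,songsun} exactly. With individual rewards, those of Theorem~\ref{thm:cube} have regret $\tilde O(\mathrm{poly}(H)K^{(d+1)/(d+2)})$ by~\cite{songsun}. The instance $M'_g$ has the same transitions and the same gaps as $M_g$, and differs only in when rewards are paid. Efficient learning in metric spaces thus depends on the timing of rewards, even though the control problem does not.

Our metric is induced by a known feature $\phi(x,a)$, such as a post-decision state. Equivalently, the actions are points of $X$, and each state has its own set of feasible actions. What matters is that few labels can form exponentially many offers. Under a product metric with all actions always available, nearby states have nearly the same vector of action values, and our construction does not apply. We do not know whether either relaxation is exponentially hard in that case.

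\section{Conclusion}

Polynomial guarantees under a Lipschitz optimal $Q$-function extend to unknown baselines and pooled rewards over short windows. They fail for every algorithm once the windows have length polylogarithmic in $K$, even for an exact finite aggregation. Besides product metrics, it remains to determine the optimal exponent of $K$ for fixed $w\ge2$, and the best power of $\min\{N,H\}$ in Theorem~\ref{thm:labels}.

\appendix

\section{Proof Details for the Lower Bounds}

\subsection{Proof of Proposition~\ref{prop:main}}

\textbf{Values.} Since $|f_h|\le\frac14$, we have $r_h\in[0,1]$. Suppose that $V^\star_{h+1}=\frac{H-h}2+v_{h+1}$ in $M_g$, as is true for $h=H$. The Bellman equation gives $Q_h^\star=\frac{H-h+1}2+f_h\circ\phi$, and maximizing over actions continues the induction. The same induction in $M'_g$ adds $\Phi_h(x)$. In both MDPs, therefore,
\begin{equation}\label{eq:gap}
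\gap_h(x,a)=v_h(x)-f_h(\phi(x,a)).
\end{equation}

\noindent\textbf{Rewards of $M_g$.} Consider states at the steps to which they belong. By~\eqref{eq:f}, $v_h$ is zero at $\bot$ and at every unblocked offer state. At $\bal(t,c)$ it equals $b^t_c$. Diversion ensures that no transition enters a blocked offer state. Writing $j$ for the token removed by the action, we obtain:
\begin{center}
\begin{tabular}{l|l}
state & $r_h-\frac12$\\\hline
$\bal(t-1,c)$, $t\in[T]$ & $b^{t-1}_c$\\
non-final offer state in window $t$ & $-g^t_j$\\
final offer state in window $t$ & $-g^t_j-\sum_{j'\text{ left in the bag}}g^t_{j'}$\\
$\bal(T,c)$ or $\bot$ & $0$\\
$\win$, $\lose$ & $+\frac14$, $-\frac14$
\end{tabular}
\end{center}
The third row holds because the mean of $b^t=\Lambda g^t$ over the $\Lambda$ remaining tokens is their total cost. The fourth uses $\frac14(\frac12+2b^T_c)-\frac14(\frac12-2b^T_c)=b^T_c$. By (S1), if window $t$ is completed without diversion, its rewards sum to $\frac w2-s_t$.

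\medskip\noindent\textbf{Rewards of $M'_g$.} Consider $\bal(t-1,c)$ or a non-final offer state in window $t$. Without diversion, the change in $\Phi$ cancels the entry in the table, so $r'_h=\frac12$. With diversion, $r'_h-\frac12$ is $b^{t-1}_c$ minus the cost of the tokens removed so far, which lies in $[-s_t,\frac14]$ by (S1) and (S3). At a final offer state, (S1) gives $r'_h=\frac12-s_t$. For all other pairs $(h,x)$, we have $r'_h=r_h$. Hence $r'_h\in[0,1]$ everywhere.

\medskip\noindent\textbf{Coupling.} Define a \emph{null environment} that never diverts and that moves from $\bal(T,c)$ to $\win$ with probability $\frac12$. In the pooled case, it reports $\frac w2-s_t$ for window $t\in[T]$. In the other case, it reports $\frac12-s_t$ at step $tw$ and $\frac12$ at the other steps of window $t$. After step $Tw$, it uses the last two rows of the table. This environment does not depend on $g$.

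Draw $g$ independently of all other randomness. Run the algorithm in the real and null environments with the same random seed and the same random choices among remaining tokens. In episode $k$, use one uniform variable $U_k\in[0,1]$ for the outcome in both runs: the null run wins if $U_k\le\frac12$, and the real run wins if $U_k\le\frac12+2b^T_c$.

Let $\mathcal E$ be the event that the null run visits no offer state that is blocked under $g$, and that no $U_k$ lies in $(\frac12,\frac12+2\epsilon]$. On $\mathcal E$, induction over time and the reward calculations above show that the two runs have identical states, actions and feedback. The null run is independent of $g$ and visits at most $KTw$ offer states. By (S2) and a union bound,
\[
\Pr(\mathcal E)\ge1-K(Tw\xi+2\epsilon).
\]

\noindent\textbf{Regret.} On $\mathcal E$, every episode completes its first window without diversion. By~\eqref{eq:gap}, the gaps in this window sum to the cost of the removed tokens. The whole bag costs $s_1=\frac12$, and the $\Lambda$ remaining tokens cost at most $\max_cb^1_c\le\frac14$. The gaps in each episode thus sum to at least $\frac14$ on $\mathcal E$. Since gaps are always nonnegative, \eqref{eq:regret} completes the proof.\qed

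\subsection{Proof of Theorem~\ref{thm:cube}}

\textbf{The scheme.} Let $A=T=\lfloor w^{1-1/d}/4\rfloor$. Choose $\Lambda\in\{A,A+1\}$ so that $w-1+\Lambda$ is even, and call this number $2\ell$. For large $w$ we have $w\le2\ell\le2w$ and $Tw+2\le H$. Since $d\ge2$, for large $w$ we also have
\begin{equation}\label{eq:ratio}
\frac\Lambda\ell\le\frac12w^{-1/d}+\frac2w\le(2w)^{-1/d}\le(2\ell)^{-1/d}\le\frac12.
\end{equation}
Set $\C_t=\C_{t-1}\times[\ell]\times\{0,1\}$ and $\Bag_t(c)=\{c\}\times[\ell]\times\{0,1\}$. The offer consists of the first $A$ remaining tokens in a fixed order. Let $s_t=0$ for $t\ge2$. Draw independent uniform bits $\sigma^t_u$ for $t\in[T]$ and $u\in[\ell]$, and define recursively
\[
g^t_{(c,u,p)}=\frac{s_t+b^{t-1}_c}{\ell}\,\Ind{p\ne\sigma^t_u}.
\]
Exactly $\ell$ tokens of each bag have $p\ne\sigma^t_u$, which gives (S1).

Suppose an offer contains $A_u$ tokens with index $u$. It can be blocked only if none of its tokens has $p=\sigma^t_u$, which has probability $\prod_u(1-A_u/2)\le e^{-A/2}$. Finally, induction and~\eqref{eq:ratio} give
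\begin{equation}\label{eq:decay}
0\le g^t_c\le b^t_c\le\tfrac12(2\ell)^{-t/d}\le2^{-t-1}\qquad(t\ge1).
\end{equation}
The scheme is therefore $(e^{-A/2},2^{-A-1})$-hiding.

\medskip\noindent\textbf{The metric.} Let $X=[0,1]^d$ with the sup norm. Let $o$ be the origin, and let $o_\pm$ be two other corners. Put $G_t=\lceil(2\ell)^{t/d}\rceil$. The grid $\{0,1/G_t,\dots,1\}^d$ has at least $(2\ell)^t=|\C_t|$ nonzero points, and we let $\iota_t$ map into these.

Grid points are at least $\frac12(2\ell)^{-t/d}$ apart. By~\eqref{eq:decay}, the values prescribed at any one step for $o$ and the labels $\iota_t(c)$ lie in an interval of that length, so they are $1$-Lipschitz. The same is true of the three values prescribed at step $Tw+2$. Extend each $f_h$ to a $1$-Lipschitz function on $X$, and truncate it to $[-\frac14,\frac14]$.

With $\kappa=1/|\S\times\A|$, define
\[
\D(z,z')=\|\phi(z)-\phi(z')\|_\infty+\kappa\Ind{z\ne z'}.
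\]
This is a metric of diameter at most $2$, it does not depend on $g$, and every $f_h\circ\phi$ is $1$-Lipschitz for it. For $2\kappa<r\le2$, the preimages of at most $(4/r)^d$ cubes of side less than $r/2$ cover $\S\times\A$ and have diameter less than $r$. For $r\le2\kappa$, the singletons form a cover of size $1/\kappa\le(4/r)^d$. This proves the claim about the covering dimension.

\medskip\noindent\textbf{Conclusion.} By Proposition~\ref{prop:main}, $M_g$ satisfies Assumption~\ref{as:lip}. No offer state belongs to the first step of a window, so $M'_g$ satisfies Assumption~\ref{as:base}. On reachable pairs, \eqref{eq:gap} shows that $\gap_h=-f_h\circ\phi$ at offer steps and $\gap_h=0$ at all other steps. Both are $1$-Lipschitz.

If $K\le\exp(w^{1-1/d}/20)$, then $K\le e^{(A+1)/5}$. For large $w$, this gives
\[
K(Tw\xi+2\epsilon)\le e^{(A+1)/5}\big(w^2e^{-A/2}+2^{-A}\big)\le\tfrac12.
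\]
The regret averaged over $g$ is thus at least $K/8$, and some $g$ attains this bound.\qed

\subsection{An Encoding Lemma}

Let $m\ge2$, let $\ell$ be a power of two, and let $U\in\{\pm1\}^{\ell\times\ell}$ be a Hadamard matrix, so that $UU^\top=\ell I$. Define
\[
\J=[\ell]\times\{0,\dots,m-1\}^2,\qquad\J^\circ=[\ell]\times\{1,\dots,m-1\}^2.
\]
We say that $(u,i,p)\in\J$ lies in \emph{column} $(u,p)$. For $e=(v,i,p)\in\J^\circ$, define multiplicities on $\J$ by
\[
\mu_e(u,i',p')=1+U_{vu}\big(\Ind{i'=i}-\Ind{i'=0}\big)\big(\Ind{p'=p}-\Ind{p'=0}\big)\in\{0,1,2\}.
\]
Summing over $i'$ shows that every column has total multiplicity exactly $m$.

\begin{lemma}\label{lem:encode}
Let $x\in\RR^{\J^\circ}$ satisfy $\|x\|_2\le\rho$, and let $\sigma\in\{0,\dots,m-1\}^\ell$. There is $g\in[0,\infty)^{\J}$ such that:
\begin{enumerate}
\item $g(u,i,\sigma_u)=0$ for all $u$ and $i$;
\item $\sum_{j\in\J}\mu_e(j)g(j)=4m(m-1)\rho+x(e)$ for all $e\in\J^\circ$;
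\item $\|g\|_2\le8m\rho/\sqrt\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $y(u,i,p)=\frac1\ell\sum_vU_{vu}x(v,i,p)$ for $i,p\ge1$, and $y(u,i,p)=0$ if $i=0$ or $p=0$. By orthogonality, $\|y\|_2\le\rho/\sqrt\ell$ and $\sum_uU_{vu}y(u,i,p)=x(v,i,p)$ for $i,p\ge1$. Let $\eta_u=\|y(u,\cdot,\cdot)\|_2$, so that $\sum_u\eta_u\le\sqrt\ell\,\|y\|_2\le\rho$. For a number $\theta\ge0$, put
\[
g(u,i,p)=y(u,i,p)-y(u,i,\sigma_u)+(2\eta_u+\theta)\Ind{p\ne\sigma_u}.
\]
The first claim is immediate. For $p\ne\sigma_u$ we have $g(u,i,p)\in[\theta,4\eta_u+\theta]$, so $g\ge0$.

At $\theta=0$, the sum of all entries of $g$ lies in $[0,4m(m-1)\rho]$. It increases in $\theta$ with slope $\ell m(m-1)$. We can therefore choose $\theta\in[0,4\rho/\ell]$ so that the sum equals $4m(m-1)\rho$. The triangle inequality then gives the third claim:
\[
\|g\|_2\le m\big(4\|y\|_2+\theta\sqrt\ell\big)\le8m\rho/\sqrt\ell.
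\]

For the second claim, note that $g-y$ is a function of $(u,i)$ plus a function of $(u,p)$. Hence
\[
g(u,i,p)-g(u,i,0)-g(u,0,p)+g(u,0,0)=y(u,i,p).
\]
For $e=(v,i,p)$, it follows that
\[
\sum_j\mu_e(j)g(j)=\sum_jg(j)+\sum_uU_{vu}y(u,i,p)=4m(m-1)\rho+x(e).\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:labels} and Corollary~\ref{cor:any}}

\textbf{Parameters.} Let $T=m$, $A=2m^2$ and $\Lambda=Am$. Let $\ell$ be the smallest power of two with $\sqrt\ell\ge48Am^2$. Set
\[
n=|\J|=\ell m^2,\qquad n^\circ=|\J^\circ|=\ell(m-1)^2,\qquad w=n-\Lambda+1,
\]
\[
\rho_t=\frac{4^{1-t}}{8m(m-1)},\qquad s_t=4m(m-1)\rho_t.
\]
In particular, $s_1=\frac12$.

\medskip\noindent\textbf{Cells and bags.} Recursively, let $k_t=\lceil|\C_{t-1}|/n^\circ\rceil$ and $\C_t=[k_t]\times\J$. Call each set $\{\tau\}\times\J$ a \emph{tile}. List $\C_{t-1}$ tile by tile, and cut the list into $k_t$ consecutive \emph{pieces} of length $n^\circ$, the last possibly shorter. This assigns to each $c\in\C_{t-1}$ a piece $\tau(c)\in[k_t]$ and a position $e(c)\in\J^\circ$ within it.

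Let $\Bag_t(c)$ contain $\mu_{e(c)}(j)$ copies of $(\tau(c),j)$ for each $j\in\J$. It has $m$ tokens in each column, and $n=w-1+\Lambda$ in total. Whenever an offer is required, more than $\Lambda=Am$ tokens remain, so at least $A$ columns are nonempty. The offer takes the first remaining token from each of the first $A$ nonempty columns.

\medskip\noindent\textbf{Costs.} Draw independent uniform vectors $\sigma^{t,\tau}\in\{0,\dots,m-1\}^\ell$. Let $x^{t,\tau}\in\RR^{\J^\circ}$ be the restriction of $b^{t-1}$ to piece $\tau$, padded with zeros. Define $g^t$ on tile $\tau$ by applying Lemma~\ref{lem:encode} to $x^{t,\tau}$, $\sigma^{t,\tau}$ and $\rho_t$.

This requires $\|x^{t,\tau}\|_2\le\rho_t$, which is true for $t=1$ because $b^0=0$. If it holds for $t$, then on each tile the vector $b^t=\Lambda g^t$ has norm at most
\begin{equation}\label{eq:tile}
8Am^2\rho_t/\sqrt\ell\le\rho_t/6.
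\end{equation}
Since $n^\circ\le n$, a piece meets at most two tiles. Its norm is therefore at most $\sqrt2\rho_t/6\le\rho_{t+1}$, which completes the induction.

The second claim of the lemma is (S1). By the first claim, an offer from tile $\tau$ can be blocked only if none of its $A$ distinct columns $(u,p)$ has $p=\sigma^{t,\tau}_u$. If $A_u$ of these columns have first index $u$, this has probability $\prod_u(1-A_u/m)\le e^{-A/m}$. By~\eqref{eq:tile}, all entries of $b^t$ are at most $4^{-t}$. The scheme is thus $(e^{-2m},4^{-m})$-hiding.

\medskip\noindent\textbf{Size.} With $q=(m/(m-1))^2$, we have $k_1=1$ and $k_{t+1}\le qk_t+1$. For $t\le m$, this gives $k_t\le mq^{m-1}\le e^2m$. Both $|\C_t|+1$ and $Tw+2$ are therefore at most $8mn$. Since $\ell<2(96m^4)^2$,
\[
8mn\le147456\,m^{11}\le(3m)^{11}\le\min\{N,H\}.
\]
We may thus take $X=[N]$, and set the unprescribed values of $f_h$ to zero. For $K\le2^m$ and large $m$,
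\[
K(Tw\xi+2\epsilon)\le(3m)^{11}(2/e^2)^m+2^{1-m}\le\tfrac12.
\]
The total reward of an episode is determined by its window sums. Proposition~\ref{prop:main} therefore proves both parts of Theorem~\ref{thm:labels}.

For Corollary~\ref{cor:any}, identify the labels with the $N$ separated points, and replace every reward $r$ by $\frac12+\lambda(r-\frac12)$. The feedback carries the same information, while $f_h$, $\Phi_h$ and the regret are multiplied by $\lambda$. Values of $\lambda f_h$ differ by at most $\lambda/2$, so $\lambda f_h$ is $1$-Lipschitz on these points and extends to $X$. For the unit interval, take $N=H$ and $\lambda=1/H$.\qed

\section{Proof of Theorem~\ref{thm:upper}}

We use the guarantee for Exp4-IX~\cite[Theorem 2]{neu}. Consider $n$ rounds with $M$ arms, a finite set $\Pi$ of at least two experts, and adaptively chosen losses in $[0,1]$. With probability at least $1-\delta$, the regret against the best expert is at most
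\begin{equation}\label{eq:exp4}
2\sqrt{2Mn\log|\Pi|}+\Big(\sqrt{2Mn/\log|\Pi|}+1\Big)\log(2/\delta).
\end{equation}
With a single expert, the regret is zero.

\medskip\noindent\textbf{Algorithm.} Number the windows $t=1,\dots,B$, where $B=\lceil H/w\rceil$, and let $h_t=(t-1)w+1$. Write $P(x,a)$ for the set of the partition containing $(x,a)$. An expert specifies a ranking of the $N$ sets for each step of a window after the first. At each such step it plays an action whose set is ranked highest, breaking ties in a fixed way. Thus $\log|\Pi|\le wN\log N$. For a large absolute constant $C$, put
\[
n=\big\lceil(wA^wK^2/N)^{1/3}\big\rceil,\qquad\beta=CH\log(2NHK)\sqrt{wA^wN/n}+2Lrw.
\]

Maintain values $\bar Q_t(P)$, initially $H$. Let $\bar V_t(x)=\max_a\bar Q_t(P(x,a))$ and $\bar V_{B+1}=0$. At step $h_t$, play a maximizing action. Group the visits to each pair $(t,P)$ into phases of $n$ visits. In each phase, a fresh copy of Exp4-IX chooses the expert that plays the rest of the window. Its payoff is
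\[
Y_t=(\text{total reward of window }t)+\bar V_{t+1}(\text{state after window }t)\in[0,2H].
\]
At the end of an episode in which a phase is completed with mean payoff $\bar Y$, replace $\bar Q_t(P)$ by $\min\{\bar Q_t(P),\bar Y+\beta\}$.

To apply~\eqref{eq:exp4}, imagine that the transitions following every action sequence in the window are drawn when the visit begins. The arms are the at most $A^w$ action sequences, and each expert selects one of them. Exp4-IX needs only to sample an expert and afterwards identify the experts that selected the same arm. These are the experts that agree with the played actions at the observed states, so the algorithm can be implemented.

\medskip\noindent\textbf{Optimism.} Fix a window $t$. Let $\pi^\circ$ rank the sets at step $h$ by the value of $F_h$ at a fixed point of each set. Every action it takes has gap at most $2Lr$.

For a visit to $(t,P)$, let $Z\in[0,H]$ be the window's total reward under $\pi^\circ$, plus the optimal value of the state in which $\pi^\circ$ ends. Because $\Phi_{h_t}=0$, the function $Q^\star_{h_t}$ varies by at most $Lr$ on $P$. The conditional mean of $Z$ is therefore at least $\sup_PQ^\star_{h_t}-2Lrw$.

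In each phase, apply~\eqref{eq:exp4}, and apply the Azuma--Hoeffding inequality to the variables $Z$, each with $\delta=1/(2HK^2)$. At most $HK$ phases begin, so with probability at least $1-1/K$ both bounds hold in all completed phases.

On this event, $\bar Q_t(P)\ge\sup_PQ^\star_{h_t}$ holds throughout, by induction over updates. Indeed, if it holds before an update, then the payoff of $\pi^\circ$ was at least $Z$ at every visit of the phase. The two bounds then give $\bar Y+\beta\ge\sup_PQ^\star_{h_t}$.

\medskip\noindent\textbf{Regret.} In an episode, let $P_t$ be the set selected at step $h_t$. By optimism and telescoping,
\[
V_1^\star(x_1)-\sum_{h=1}^Hr_h(x_h,a_h)\le\sum_{t=1}^B\big(\bar Q_t(P_t)-Y_t\big).
\]
Sum this over episodes. A completed phase contributes at most $n(\beta+\Delta)$, where $\Delta$ is the decrease of $\bar Q_t(P)$ at its end. For each pair $(t,P)$, these decreases total at most $H$, and an unfinished phase contributes at most $nH$. The failure event adds at most $H$ in expectation. Hence
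\[
\E R(K)\le B(K\beta+2nNH)+H.
\]
Substituting $n$ and $\beta$, and using $B\le H$ and $Bw\le2H$, proves the theorem when $N\le K$. When $N>K$, it follows from the trivial bound $\E R(K)\le HK$.\qed

\end{document}
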